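# Rapid Mixing of Estimated Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis, Kandiros and Yao showed that pseudo-likelihood recovers, in Frobenius norm, Ising models that have bounded operator norm and satisfy the Modified Log-Sobolev Inequality (MLSI). We ask whether the *estimate* inherits the inequality, and we determine how much error MLSI tolerates. If a model with $\|J\|_2\le L$ satisfies MLSI with constant $\rho$, then every model within distance $c/(\rho\sqrt{\log(4+L)})$ satisfies it with constant $C\rho$. Here $c,C$ are absolute, and for models without external field the distance is the Frobenius norm.

The proof also shows that MLSI implies Approximate Tensorization of Entropy with a loss of only $O(\log(4+L))$. This holds for every positive measure on the hypercube whose log-density has Hessian norm at most $L$. An explicit family of Ising models shows that both logarithmic factors are optimal. As an application, for zero field and fixed $\rho,L$, pseudo-likelihood on $O(n^2/\epsilon^2)$ samples returns a model that is $\epsilon$-close in total variation and mixes in $O(n\log n)$ steps from every starting point.

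## 1 Introduction

An Ising model is the distribution on $\{-1,1\}^n$ given by
$$\Pr\nolimits_{J,h}[x]\propto\exp\left(\tfrac12x^\top Jx+h^\top x\right),$$
where $J$ is symmetric with zero diagonal. Estimating it to within $\epsilon$ in total variation (TV) takes order $n^2/\epsilon^2$ samples [DMR20]. Daskalakis, Kandiros and Yao [DKY25] analyzed the Maximum Pseudo-Likelihood Estimator (MPLE) for models that have bounded operator norm and satisfy MLSI. They obtained Frobenius error $\epsilon$ from $\tilde O(n^2/\epsilon^2)$ samples.

In their theorem only the true model has to satisfy MLSI. The MPLE can therefore search over a simple convex set, such as an operator norm ball, even though this set contains slowly mixing models. But to draw samples or compute probabilities, one runs Glauber dynamics on the *output*, and closeness in TV does not control its mixing time. The classical perturbation lemma [HS87] needs the two Hamiltonians to differ by $O(1)$ everywhere. A Frobenius bound guarantees this only at error $O(1/n)$. This leads to the following question.

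> *How accurately must an Ising model be estimated for the estimate to inherit its Modified Log-Sobolev Inequality?*

We assume nothing about why the true model satisfies MLSI. In particular, we do not assume that it does so under other external fields or after pinning spins. The answer has two parts.

*(i) Stability:* The accuracy needed does not depend on the dimension. For bounded MLSI constant and operator norm at most $L$, it is of order exactly $1/\sqrt{\log L}$ as $L\to\infty$.

*(ii) Comparison with tensorization:* The class in [DKY25] was introduced as a relaxation of Approximate Tensorization of Entropy (ATE), which was assumed in [AJKPV24]. The worst-case ratio between the ATE and MLSI constants is of order exactly $\log L$.

| Quantity (bounded MLSI constant) | This paper | Prior work |
|---|---|---|
| Frobenius radius in which MLSI persists | $\Theta(1/\sqrt{\log L})$ (Theorems 1, 4) | $\Omega(1/n)$ [HS87] |
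| Loss from MLSI to ATE | $\Theta(\log L)$ (Theorems 3, 4) | A factor of order at least $\log n$ [STY23]; a model-dependent constant [HST26] |
| Samples for TV error $\epsilon$, when $L=O(1)$ | $O(n^2/\epsilon^2)$, output satisfies MLSI (Corollary 2) | $\tilde O(n^4/\epsilon^2)$, no mixing guarantee [DKY25] |

## 2 Results

Throughout, $\mu$ is a fully supported probability measure on $\{-1,1\}^n$, and $C,c>0$ are absolute constants that may change from line to line. Write $\mathbf E_if=\mathbf E_\mu[f\mid X_{-i}]$ and $\operatorname{Ent}f=\mathbf E[f\log (f/\mathbf Ef)]$. For $f>0$ define
$$D_i(f)=\mathbf E\Big[f\log\frac f{\mathbf E_if}\Big],\qquad I_i(f)=\mathbf E[(f-\mathbf E_if)\log f].$$
A functional without a subscript is the sum over $i$. The MLSI constant $\rho(\mu)$ and the ATE constant $\kappa(\mu)$ are the least numbers such that, for all $f>0$,
$$\operatorname{Ent}f\le\rho(\mu)\,I(f),\qquad \operatorname{Ent}f\le\kappa(\mu)\,D(f).$$
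This is the normalization of [DKY25]. One always has $\rho(\mu)\le\kappa(\mu)$.

Let $\partial_iF(x)=\frac12(F(x^{i\to1})-F(x^{i\to-1}))$ and $\nabla F=(\partial_iF)_i$. Set
$$\theta_i=\partial_i\log\mu,\qquad J_{ik}(x)=\partial_i\partial_k\log\mu(x),\qquad L(\mu)=\max_x\|J(x)\|_2 .$$
For an Ising model, $J(x)=J$ and $L(\mu)=\|J\|_2$.

### 2.1 Stability of MLSI

For $\mu=\Pr_{J,h}$ and $\mu'=\Pr_{J+A,h+g}$, put
$$\operatorname{dist}(\mu,\mu')^2=\|A\|_F^2+\|\mathbf E_\mu[AX+g]\|_2^2 .$$
When $g=0$, this is the error that [DKY25] bound for the MPLE. When also $h=0$, it is $\|A\|_F^2$.

**Theorem 1** (see Theorem 12 for general measures)**.** *Let $\mu=\Pr_{J,h}$ satisfy $\rho(\mu)\le\rho$ and $\|J\|_2\le L$. Let $\mu'$ be an Ising model with*
$$\operatorname{dist}(\mu,\mu')\le\frac{c}{\rho\sqrt{\log(4+L)}}.$$
*Then $\rho(\mu')\le C\rho$, $\kappa(\mu')\le C\kappa(\mu)$, and $\mathrm{TV}(\mu,\mu')\le4\rho\operatorname{dist}(\mu,\mu')$.*

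The factor $1/\rho$ is necessary. The Curie–Weiss model at inverse temperature $1-\alpha$ has $\rho=O(1/\alpha)$ [AJKPV21]. The one at $1+\alpha$ lies within distance $2\alpha$ of it and mixes exponentially slowly.

#### 2.1.1 Application: Sampling from the Estimate

**Corollary 2.** *Let $\Pr_{J^*}$ have zero field, MLSI constant at most $\rho$, and $\|J^*\|_2\le L$. Let $\hat J$ be the MPLE from $l$ independent samples, over any closed convex set of interaction matrices that contains $J^*$. There is $K=K(\rho,L)$ such that, if $\epsilon,\delta\in(0,1)$ and $l\ge Kn^2\log(2/\delta)/\epsilon^2$, then with probability at least $1-\delta$,*
$$\mathrm{TV}(\Pr\nolimits_{\hat J},\Pr\nolimits_{J^*})\le\epsilon\qquad\text{and}\qquad\rho(\Pr\nolimits_{\hat J})\le C\rho .$$
*On this event, Glauber dynamics for $\hat J$ is within $2\epsilon$ of $\Pr_{J^*}$ after $Kn\log(2n/\epsilon)$ steps, from every starting point.*

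For example, the Sherrington–Kirkpatrick model at any fixed $\beta<1/2$ has bounded MLSI constant with high probability [Wan26], so it is covered.

### 2.2 From MLSI to Approximate Tensorization

**Theorem 3** (see Theorem 8 for a stronger form)**.** *Every fully supported $\mu$ on $\{-1,1\}^n$ satisfies*
$$\kappa(\mu)\le C\log(4+L(\mu))\,\rho(\mu).$$

There is no assumption on the external fields or on the order of the interactions.

### 2.3 Lower Bounds

**Theorem 4.** *For every sufficiently large $L$ there is an Ising model $\mu$, with external field, such that $L(\mu)\le L$, $\rho(\mu)\le C$, and the following hold.*

1. *$\kappa(\mu)\ge c\log L$.*
2. *For every $d\in[0,1]$, some Ising model $\mu'$ has $\operatorname{dist}(\mu,\mu')\le d$ and $\rho(\mu')\ge c\exp(c\,d\sqrt{\log L})$.*

Thus the dependence on $L$ in Theorems 1 and 3 is optimal. Without a bound on the operator norm, a dimension-free MLSI need not give a dimension-free ATE, and a perturbation of size $o(1)$ can destroy it.

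## 3 Related Work

**Estimating Ising models.** Pseudo-likelihood was analyzed under ATE in [AJKPV24] and under MLSI in [DKY25]. The latter work reaches $\tilde O(n^2/\epsilon^2)$ samples in TV when MLSI holds on the whole segment from $J^*$ to $\hat J$. Koehler, Lee and Vuong [KLV24] avoid the question of worst-case mixing by starting the fitted chain at a data point.

**Perturbing functional inequalities.** Holley and Stroock [HS87] treat perturbations of bounded oscillation. For diffusions, Aida and Shigekawa [AS94] allow perturbations whose squared gradient is exponentially integrable. Theorem 12 is a discrete counterpart of their result. The extra logarithm in its MLSI part cannot be removed, by Theorem 4.

**Comparing entropy inequalities.** Salez, Tikhomirov and Youssef [STY23] upgrade MLSI to the log-Sobolev inequality, and hence to ATE, at a cost of $\log(1/p)$. Their sparsity parameter $p$ is at most $1/n$ for the chains considered here. Their proof regularizes the test function, following [TY24]; see also [SY25]. Caputo, Chen, Gu and Polyanskiy [CCGP24] separate MLSI from discrete-time entropy contraction for general chains.

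The closest work to Theorem 3 is [HST26]. It derives ATE from MLSI for quadratic Hamiltonians through the Hubbard–Stratonovich transform, with model-dependent constants. The qualitative implication for Ising models is therefore not ours. To our knowledge, the logarithmic rate, its optimality, and the extension to arbitrary Hamiltonians are new.

**Two-spin inequalities.** Recent spectral gap bounds for spin glasses [Wan26, BLO26] sum two-spin estimates while keeping the sign of $J_{ik}$, so that the spectrum of $J$ controls the total. Lemma 7 follows this pattern for nonlinear functionals.

## 4 Technical Contributions

### 4.1 Softening the Entropy Production

The functional $I$ contains the terms $\log(\mathbf E_if/f)$, which are unbounded where $f$ is small. This makes $I$ sensitive to changes in the flip rates. We show that these logarithms can be capped at order $\log(4+L)$ while losing only an absolute constant in MLSI. Theorem 3 follows immediately.

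To do this we run the dynamics for a time $1/\mathrm{poly}(4+L)$, in the spirit of Ledoux's semigroup proof of Buser's inequality [Led94]. A two-spin inequality shows that the capped functional grows by at most a constant factor in this time. The part of $I$ above the cap is controlled by the decrease of a Hellinger functional.

### 4.2 Perturbing and Removing the Defect

The capped functional behaves well under a change of measure. This yields MLSI for the perturbed model up to a small additive error, called the defect. For the usual log-Sobolev inequality one would remove it with Rothaus's lemma [Rot85]. We prove a substitute that works for both $D$ and $I$. It also reduces the verification of MLSI in Theorem 4 to a bound on the expected energy.

## 5 Preliminaries

We write $a\asymp b$ if $cb\le a\le Cb$. The function $\operatorname{kl}(u,v)=u\log(u/v)-u+v$ satisfies the elementary bounds
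$$(\sqrt u-\sqrt v)^2\le\operatorname{kl}(u,v)\asymp(1+\log_+(u/v))(\sqrt u-\sqrt v)^2.\tag{1}$$
Let $H_i(f)=\mathbf E[f-(\mathbf E_i\sqrt f)^2]$ and $d(f,g)=\|\sqrt f-\sqrt g\|_{L^2(\mu)}$. Then
$$H_i(f)\le d(f,\mathbf E_if)^2\le\min\{2H_i(f),D_i(f)\},\qquad D_i(f)\le I_i(f).\tag{2}$$
By joint convexity, conditional expectations contract both $d(f,g)$ and $\mathbf E\operatorname{kl}(f,g)$.

Give each edge of the hypercube the weight $c_{xx'}=\mu(x)\mu(x')/(\mu(x)+\mu(x'))$. Summing over unordered edges,
$$I(f)=\sum c_{xx'}(f(x)-f(x'))\log\frac{f(x)}{f(x')},\qquad H(f)=\sum c_{xx'}\big(\sqrt{f(x)}-\sqrt{f(x')}\big)^2 .$$
MLSI with constant $\rho$ implies the Poincaré inequality with constant $2\rho$ [BT06]. In particular, $\rho\ge1/2$ and $\operatorname{Var}(a^\top X)\le2\rho\|a\|_2^2$. We also use the entropy inequality
$$\mathbf E_\nu F\le\mathrm{KL}(\nu\|\mu)+\log\mathbf E_\mu e^F.\tag{3}$$
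For laws on $\{-1,1\}$ with means $m,m'$, write $\mathrm{KL}(m\|m')$ for their divergence. Recall that $(m-m')^2\le2\,\mathrm{KL}(m\|m')$ and $\mathrm{KL}(\tanh a\|\tanh b)\le(a-b)^2/2$.

**The softened functional.** Fix $L\ge L(\mu)$ and put $B=4+L$. Define
$$\varphi(r)=\operatorname{kl}(r,1)+(r-1)\log\frac{Br+1}{B+1},\qquad\Phi_i(f)=\mathbf E\big[\mathbf E_if\cdot\varphi(f/\mathbf E_if)\big].$$
We have $\varphi(1)=\varphi'(1)=0$ and
$$r\varphi''(r)=1+\frac{r(r+1+2/B)}{(r+1/B)^2}\in[1,B].\tag{4}$$
Writing the logarithm in $\varphi$ as $\int_1^r dt/(t+1/B)$ gives
$$(r-1)\log r\le2\varphi(r)\ \text{ for }r\ge1/B,\qquad \varphi(r)\ge\tfrac14\log B\ \text{ for }r<1/B,\tag{5}$$
$$\varphi(r)\le C\operatorname{kl}(r,1)+\mathbf 1\{r<e^{-3}\}\min\{\log(1/r),2\log B\}.\tag{6}$$
Consequently,
$$D_i\le\Phi_i\le C\log B\cdot D_i.\tag{7}$$
Both $\Phi_i$ and $H_i$ are convex and homogeneous of degree one.

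**Local form.** Suppose $\nu=f\mu$ is a probability measure, and let $m_i=\mathbf E_\nu[X_i\mid X_{-i}]$. Then
$$\Phi_i(f)=\mathbf E_\nu\Psi_1(m_i,\theta_i),\qquad2H_i(f)=\mathbf E_\nu\Psi_2(m_i,\theta_i),$$
where
$$\Psi_1(m,\theta)=\sum_\pm p_\pm\varphi(r_\pm),\qquad p_\pm=\frac{1\pm\tanh\theta}2,\quad r_\pm=\frac{1\pm m}{2p_\pm},$$
$$\Psi_2(m,\theta)=1-\langle S(m),U(\theta)\rangle,\qquad S(m)=(m,\sqrt{1-m^2}),\quad U(\theta)=S(\tanh\theta).$$
Since $S$ and $U$ are unit vectors, $2\Psi_2=|S-U|^2\ge(m-\tanh\theta)^2$. We will also use the identity
$$\Psi_2(\tanh(\theta+w),\theta)=(\cosh w-1)\operatorname{sech}\theta\operatorname{sech}(\theta+w).\tag{8}$$

## 6 A Softened Modified Log-Sobolev Inequality

We first bound how much resampling spin $k$ can increase $\Phi_i$ and $H_i$.

### 6.1 Strong Couplings

**Lemma 5.** *Let $\mu$ be a measure on two spins $i,k$, with coupling $j=J_{ik}$. Then*
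$$H_i(\mathbf E_kf)\le10\,(H_i+H_k)(f),\qquad D_i(\mathbf E_kf)\le C(1+|j|)(D_i+D_k)(f).$$

*Proof.* Write $d_i=d(f,\mathbf E_if)$ and $d_k=d(f,\mathbf E_kf)$. The triangle inequality and contraction give $d(\mathbf E_kf,\mathbf E_i\mathbf E_kf)\le d_i+2d_k$. With (2), this proves the first bound.

For the second, we claim that if $v\ge e^{-M}g$ with $M\ge0$, then
$$\operatorname{kl}(u,v)\le2\operatorname{kl}(u,g)+C(1+M)(\sqrt u-\sqrt v)^2.$$
If $u\le e^{2M+2}v$, this follows from (1). Otherwise $\log(u/g)-1\ge\frac12\log(u/v)$, so the first term suffices.

Take $u=\mathbf E_kf$, $g=\mathbf E_k\mathbf E_if$ and $v=\mathbf E_ig$. Flipping $x_i$ changes the conditional probabilities of $X_k$ by a factor of at most $e^{4|j|}$, so $v\ge e^{-4|j|}g$. Since $v$ does not depend on $x_i$, we have $D_i(u)\le\mathbf E\operatorname{kl}(u,v)$. Finally, contraction gives $\mathbf E\operatorname{kl}(u,g)\le D_i(f)$ and $d(u,v)\le2d_i+2d_k$. Now apply (2). ∎

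### 6.2 Weak Couplings

Let $\Psi\in\{\Psi_1,\Psi_2\}$ and $b=-\partial_\theta\Psi$. Fix $\theta,w\in\mathbb R$ and define
$$m_t^\circ=\tanh(\theta+t+w),\qquad\alpha=\partial_m\Psi(m_0^\circ,\theta),\qquad\psi=\Psi_2(m_0^\circ,\theta),$$
$$G(t)=\max_{|m|\le1}\{\alpha m-\Psi(m,\theta+t)\},\qquad\Gamma(m,t)=\Psi(m,\theta+t)+G(t)-\alpha m\ge0.$$

**Lemma 6.** *We have $b^2\le2B^2\Psi_2$ everywhere. For $|t|\le B^{-2}$ and $|m|<1$,*

- *(a) $(b(m,\theta+t)-G'(t))^2\le2B^2\,\Gamma(m,t)$;*
- *(b) $|G''(t)|\le CB^3\sqrt\psi$;*
- *(c) $\Gamma(m^\circ_t,t)\le CB^5t^2\psi$.*

*Proof.* In both cases $\partial_m^2\Psi>0$, and $\partial_m\Psi\to\pm\infty$ as $m\to\pm1$. So the maximizer $m(t)$ is interior and smooth, $m(0)=m_0^\circ$, and $G'(t)=b(m(t),\theta+t)$. In each case we show that $|G''|\le2B^2|G'|$. Together with the bound on $b$ and Gronwall's inequality, this gives
$$|G'(t)|\le CB\sqrt\psi\qquad\text{for }|t|\le B^{-2},\tag{9}$$
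and (b) follows.

*Case $\Psi=\Psi_1$.* Put $k_\pm=r_\pm\varphi''(r_\pm)\in[1,B]$, $\tilde\varphi(r)=r\varphi'(r)-\varphi(r)$ and $\Delta=m-\tanh\theta$. Differentiating,
$$\partial_m\Psi=\tfrac12(\varphi'(r_+)-\varphi'(r_-)),\qquad\partial_m^2\Psi=\tfrac12\Big(\frac{k_+}{1+m}+\frac{k_-}{1-m}\Big),$$
$$b=2p_+p_-(\tilde\varphi(r_+)-\tilde\varphi(r_-)),\qquad\partial_mb=p_-k_++p_+k_-\in[1,B].$$
Since $b$ vanishes when $\Delta=0$, we get $|\Delta|\le|b|\le B|\Delta|$. This proves the bound on $b$. The formula for $\partial_m^2\Psi$ gives
$$\mathrm{KL}(m\|m(t))\le\Gamma(m,t)\le B\,\mathrm{KL}(m\|m(t)).$$
So (a) follows from Pinsker's inequality.

Now use the coordinates $(\theta,w)$, where $m=\tanh(\theta+w)$. In these coordinates $\partial_\theta r_\pm=-\Delta r_\pm$ and $\partial_wr_\pm=(\pm1-m)r_\pm$. Hence the slope $\frac12(\varphi'(r_+)-\varphi'(r_-))$ has $w$-derivative at least $1$, and its $\theta$-derivative is at most $B|\Delta|$ in absolute value. Along $m(t)=\tanh(\theta+t+w(t))$ the slope is constant, so $|w'(t)|\le B|G'(t)|$.

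In the same coordinates, using $p_+p_-r_\pm\le1$,
$$|\partial_\theta b|\le2|b|+2B|\Delta|\le4B|b|,\qquad|\partial_wb|\le B.$$
Therefore $|G''|\le(4B+B^2)|G'|\le2B^2|G'|$. Finally, $\Gamma(m_t^\circ,t)\le B(w(t)-w)^2/2$, and (9) gives (c).

*Case $\Psi=\Psi_2$.* Here $b=\langle S,U'\rangle=\langle S-U,U'\rangle$ and $|U'(\theta)|=\operatorname{sech}\theta$, so $b^2\le2\Psi_2$. Write $\vartheta=\theta+t$ and $Z=(\alpha,0)+U(\vartheta)$. Then
$$G=|Z|-1,\qquad S(m(t))=Z/|Z|,\qquad\Gamma(m,t)=\tfrac12|Z|\,|S(m)-S(m(t))|^2.$$
Since $|Z|\ge\operatorname{sech}\vartheta$, (a) follows. Also,
$$G'=\frac{\alpha\operatorname{sech}^2\vartheta}{|Z|},\qquad G''=-2G'\tanh\vartheta-\frac{(G')^2}{|Z|}.$$
As $|G'|\le\operatorname{sech}\vartheta\le|Z|$, we get $|G''|\le3|G'|$.

For (c), let $\eta=\vartheta+w$, $k=\cosh\eta/\cosh\vartheta$ and $\psi_t=\Psi_2(m_t^\circ,\vartheta)\le2$. We have
$$kU(\eta)=(a(t),0)+U(\vartheta),\qquad a(t)=(\cosh w-1)\tanh\vartheta+\sinh w,\qquad a(0)=\alpha.$$
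Thus $Z=kU(\eta)+(\xi,0)$ with $\xi=a(0)-a(t)$. By (8) and $|t|\le1/16$,
$$|\xi|\le2|t|(\cosh w-1)\operatorname{sech}^2\vartheta=2|t|k\psi_t\le k/2.$$
The component of $Z$ along $U(\eta)$ is $P\ge k/2$, and the orthogonal component has length $|\xi|\operatorname{sech}\eta$. Hence
$$\Gamma(m_t^\circ,t)=|Z|-P\le\frac{\xi^2\operatorname{sech}^2\eta}{2P}\le4t^2\psi_t^2\,k\operatorname{sech}^2\eta\le8t^2\psi_t.$$
By (8), $\psi_t\asymp\psi$, which proves (c). ∎

**Lemma 7.** *Let $(F,\Psi)$ be $(\Phi,\Psi_1)$ or $(2H,\Psi_2)$, and let $\nu=f\mu$ be a probability measure. Put $b_i=b(m_i,\theta_i)$ and $\Delta_k=m_k-\tanh\theta_k$. For $i\ne k$,*
$$F_i(\mathbf E_kf)-F_i(f)\le\mathbf E_\nu[J_{ik}b_i\Delta_k]+CB^5\,\mathbf E_\nu\big[J_{ik}^2\big(\Psi(m_i,\theta_i)+\Psi(m_k,\theta_k)\big)\big].$$
*Consequently, $\sum_{i\ne k}\big(F_i(\mathbf E_kf)-F_i(f)\big)\le CB^7F(f)$.*

*Proof.* Condition on the other $n-2$ spins and use homogeneity. We may then assume that there are only two spins, with a constant coupling $j$ and $\theta_i=\theta+jX_k$. Note that
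$$\mathbf E_\nu b_i^2\le4B^2H_i(f),\qquad\mathbf E_\nu\Delta_k^2\le4H_k(f),\qquad H_i\le F_i.\tag{10}$$

Suppose first that $|j|>B^{-2}$. By Lemma 5, (7) and (10), both $F_i(\mathbf E_kf)$ and $|j\,\mathbf E_\nu[b_i\Delta_k]|$ are at most $CB(1+|j|)(F_i+F_k)(f)$. This suffices, since $1+|j|\le2B^4j^2$.

Now suppose that $|j|\le B^{-2}$. The function $\mathbf E_kf$ is proportional to $e^{wx_i}$ for some $w$. Apply Lemma 6 with this $\theta,w$, and let $\nu'=(\mathbf E_kf)\mu$. We use three facts:

- $X_i$ has the same law under $\nu$ and $\nu'$.
- Under $\nu'$, the conditional mean of $X_i$ is $m^\circ_{jX_k}$.
- $\mathbf E_\nu X_k-\mathbf E_{\nu'}X_k=\mathbf E_\nu\Delta_k$.

On $\{-1,1\}$, the map $y\mapsto G(jy)$ is affine with slope $jG'(t_*)$ for some $|t_*|\le|j|$. Substituting $\Psi=\alpha m-G+\Gamma$ therefore gives the identity
$$F_i(\mathbf E_kf)-F_i(f)=jG'(t_*)\,\mathbf E_\nu\Delta_k+\mathbf E_{\nu'}\Gamma(m^\circ_{jX_k},jX_k)-\mathbf E_\nu\Gamma(m_i,jX_k).$$
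By Young's inequality and parts (a) and (b),
$$j(G'(t_*)-b_i)\Delta_k\le\frac{(G'(t_*)-b_i)^2}{4B^2}+B^2j^2\Delta_k^2\le\Gamma(m_i,jX_k)+CB^4j^2\psi+B^2j^2\Delta_k^2.$$
The terms $\Gamma(m_i,jX_k)$ cancel, and part (c) leaves
$$F_i(\mathbf E_kf)-F_i(f)\le j\,\mathbf E_\nu[b_i\Delta_k]+CB^5j^2(\psi+\mathbf E_\nu\Delta_k^2).$$
By (8) and Lemma 5, $\psi\le CH_i(\mathbf E_kf)\le C(H_i+H_k)(f)$. With (10), this proves the first claim.

For the sum, observe that $b_i$ does not depend on the index $k$, and $\Delta_k$ does not depend on the index $i$. The linear terms therefore add up to
$$\mathbf E_\nu[b^\top J(X)\Delta]\le L\,\mathbf E_\nu[\|b\|_2\|\Delta\|_2]\le4BL\,H(f).$$
For the quadratic terms, use $\sum_kJ_{ik}(x)^2\le L^2$. ∎

### 6.3 Running the Dynamics

**Theorem 8.** *For all $f>0$, we have $\operatorname{Ent}f\le C\rho(\mu)\,\Phi(f)$.*

*Proof.* Normalize $\mathbf Ef=1$. For a site $i$, put $r=f/\mathbf E_if$, $a=\mathbf E_i\sqrt r\le1$ and $s=\sqrt r/a$, so that $\mathbf E_is=1$. Define
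$$R_i(f)=\mathbf E\big[\mathbf E_if\cdot(1-s)^2/s\big].$$
The derivative of $H_i$ at $f$ in the direction $\mathbf E_if-f$ is
$$-\mathbf E\big[\mathbf E_if\cdot(\mathbf E_i[1/s]-a^2)\big]\le-R_i(f).$$
The derivative of $\Phi_i$ in this direction is nonpositive, by convexity and $\Phi_i(\mathbf E_if)=0$.

Let $f_t$ solve $\partial_tf_t=\sum_k(\mathbf E_kf_t-f_t)$ with $f_0=f$. For $k\neq i$, convexity bounds the derivative of $F_i$ in the direction $\mathbf E_kf_t-f_t$ by $F_i(\mathbf E_kf_t)-F_i(f_t)$. Choose an absolute $p\ge1$ such that the constant $CB^7$ in Lemma 7 is at most $B^p$. Then
$$\frac d{dt}\Phi(f_t)\le B^p\Phi(f_t),\qquad\frac d{dt}H(f_t)\le-R(f_t)+B^pH(f_t).$$
With $\tau=B^{-p}$, it follows that
$$\sup_{t\le\tau}\Phi(f_t)\le e\Phi(f),\qquad\int_0^\tau R(f_t)\,dt\le eH(f)\le e\Phi(f).\tag{11}$$

We next claim that
$$I\le(3+16p)\,\Phi+4\tau R.\tag{12}$$
Recall that $I_i(f)=\mathbf E[\mathbf E_if\cdot(r-1)\log r]$. By (5), the region $r\ge1/B$ contributes at most $2\Phi_i$. Where $r<1/B$,
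$$(r-1)\log r\le2\log\frac1a+2\log\frac1s\le2\log\frac1a+4p\log B+4\tau\frac{(1-s)^2}s.$$
The last step is immediate for $s\ge\tau^2$. For $s<\tau^2$ it follows from $\log(1/s)\le s^{-1/2}\le\tau/s$. By Jensen's inequality, $2\log(1/a)\le\mathbf E_i[r\log r]$, so the first term contributes at most $D_i\le\Phi_i$. By (5), the second contributes at most $16p\,\Phi_i$. This proves (12).

Combining (11) and (12),
$$\operatorname{Ent}f-\operatorname{Ent}f_\tau=\int_0^\tau I(f_t)\,dt\le C\tau\,\Phi(f).$$
By MLSI, the left side is at least $(1-e^{-\tau/\rho(\mu)})\operatorname{Ent}f$. Since $\tau\le\rho(\mu)$, this is at least $\frac{\tau}{2\rho(\mu)}\operatorname{Ent}f$. ∎

Theorem 3 follows from Theorem 8 and (7).

## 7 Removing a Small Defect

**Lemma 9.** *Let $F\in\{D,I\}$. If $\operatorname{Ent}f\le KF(f)+\frac1{40}\mathbf Ef$ for all $f>0$, then $\operatorname{Ent}f\le CK\,F(f)$ for all $f>0$.*

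*Proof.* **Step 1: a common form.** We claim that $F\asymp\mathcal E$, where
$$\mathcal E(f)=\sum_{x\sim x':\,f(x)>f(x')}c_{xx'}\big(\sqrt{f(x)}-\sqrt{f(x')}\big)^2\Big(1+\min\Big\{\log\frac{f(x)}{f(x')},\lambda_{xx'}\Big\}\Big).$$
For $F=I$, take $\lambda=\infty$ and use (1).

For $F=D$, take $\lambda_{xx'}=\log(1/p)$ with $p=\mu(x)/(\mu(x)+\mu(x'))$. Consider an edge with values $a=f(x)>b=f(x')$ and mean $M=pa+(1-p)b$. By (1), and by (2) applied to this edge, its contribution to $D$ is comparable to
$$c_{xx'}(\sqrt a-\sqrt b)^2+\mu(x)(\sqrt a-\sqrt M)^2\log(a/M).$$
If $a\le4M$, the second term is at most a constant times the first. If $a>4M$, then $p<1/4$, and both $c_{xx'}(\sqrt a-\sqrt b)^2$ and $\mu(x)(\sqrt a-\sqrt M)^2$ are comparable to $\mu(x)a$. In either case the contribution is comparable to $c_{xx'}(\sqrt a-\sqrt b)^2(1+\log(a/M))$. The claim follows because $M\asymp\max\{pa,b\}$.

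**Step 2: functions with small support.** Let $g\ge0$ satisfy $\mu(g>0)\le1/2$ and $\gamma=\mathbf Eg>0$. Then
$$\operatorname{Ent}(g+\gamma)=\mathbf E\operatorname{kl}(g+\gamma,2\gamma)\ge\tfrac12\operatorname{kl}(\gamma,2\gamma)\ge\gamma/7.$$
The defect for $g+\gamma$ is $\gamma/20$, so it can be absorbed into the entropy. Pointwise, $g(1+\log_+(g/\gamma))\le C(\gamma+\operatorname{kl}(g+\gamma,2\gamma))$. Therefore
$$\mathbf E\big[g(1+\log_+(g/\gamma))\big]\le CK\,\mathcal E(g+\gamma).\tag{13}$$

**Step 3: the variance.** If also $g\le1$, then $\mathcal E(g+\gamma)\le(1+\log(2/\gamma))H(g)$. So (13) gives $\mu(g=1)\le CK\,H(g)$.

We now use the standard slicing argument for capacities (see [BR03]). Let $v\ge0$ satisfy $\mu(v>0)\le1/2$, and set $v_j=\min\{(v-2^j)_+,2^j\}$ for $j\in\mathbb Z$. Taking $g=v_j^2/4^j$,
$$\mathbf Ev^2\le16\sum_j4^j\mu(v\ge2^{j+1})\le CK\sum_jH(v_j^2)\le CK\,H(v^2).$$
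Apply this to the positive and negative parts of $\sqrt f$ minus its median. We obtain $\operatorname{Var}\sqrt f\le CK\,\mathcal E(f)$.

**Step 4: large values.** Normalize $\mathbf Ef=1$, so that $\mathbf E(\sqrt f-1)^2\le2\operatorname{Var}\sqrt f$. Let $T$ range over $4^{2^j}$, $j\ge0$, and put $M_T=\mathbf E[f;\,T^4\le f<T^8]$. By (1),
$$\operatorname{Ent}f\le C\operatorname{Var}\sqrt f+8\sum_TM_T\log T.\tag{14}$$
Fix $T$ with $M_T>0$. Let $g=\omega(\sqrt f)^2$, where
$$\omega(r)=\big(\min\{r,T^4\}-\sqrt T\big)_+\min\{1,r/T^2\}.$$
The function $\omega$ is nondecreasing, with slope at most $2\min\{1,r/T^2\}$. We have $g\le\min\{f,T^8\}$, so $\gamma=\mathbf Eg\le1$. Also $\mu(g>0)\le1/T$, and $g\ge f/4$ wherever $T^4\le f<T^8$. With $\Lambda=1+\log(2T^8/\gamma)\ge\log T$, inequality (13) gives
$$\Lambda M_T\le CK\,\mathcal E(g+\gamma).$$

Consider an edge on which $f$ takes the values $a>b$. It contributes nothing to $\mathcal E(g+\gamma)$ if $a\le T$. Otherwise it contributes at most $C\Lambda/\log T$ times its contribution to $\mathcal E(f)$. Indeed, the squared difference grows by a factor of at most $4$, and there are three cases.

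- If $a\le T^3$, the squared difference is multiplied by at most $4/T$, and the logarithmic factor is at most $\Lambda$.
- If $a>T^3$ and $b\ge T^2$, the new ratio of values is at most $4(a/b)^2$. The logarithmic factor then grows by a factor of at most $3$.
- If $a>T^3$ and $b<T^2$, then $a/b>T$, and $1+\min\{\Lambda,\lambda\}\le\frac\Lambda{\log T}(1+\min\{\log(a/b),\lambda\})$.

If $a\ge T^{16}$, we gain a further factor $CT^{-8}$. The reason is that the edge contributes only when $b<T^8$. In that case the new squared difference is at most $T^8$, while the old one is at least $T^{16}/4$.

For a given edge, at most four values of $T$ satisfy $T<a<T^{16}$. Summing over $T$ therefore gives $\sum_TM_T\log T\le CK\,\mathcal E(f)$. Together with (14) and Step 3, this completes the proof. ∎

## 8 Stability under Perturbations

In this section $\mu'\propto e^V\mu$ for an arbitrary function $V$, and $q=\|\nabla V\|_2^2$. We assume $\rho(\mu)\le\rho$. The first lemma is the Herbst argument in the form given by Bobkov and Götze [BG99].

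**Lemma 10.**

- *(a) $\log\mathbf Ee^{\pm(V-\mathbf EV)}\le\log\mathbf Ee^{8\rho q}$.*
- *(b) If $\nabla V(x)=Ax+g$ with $A$ symmetric, then $\log\mathbf Ee^{\lambda q}\le2\lambda\,\mathbf Eq$ for $0\le\lambda\le1/(32\rho\|A\|_2^2)$.*

*Proof.* Let $x^i$ be $x$ with coordinate $i$ flipped. MLSI and the edge form of $I$ give
$$\operatorname{Ent}e^u\le\rho\,\mathbf E\Big[e^{u}\sum_i(u(X)-u(X^i))_+^2\Big].$$

For (a), let $\eta=\log\mathbf Ee^{8\rho q}$ and $u=\pm\lambda V$ with $\lambda\in(0,1]$. By (3),
$$\operatorname{Ent}e^u\le4\rho\lambda^2\mathbf E[qe^u]\le\tfrac{\lambda^2}2(\operatorname{Ent}e^u+\eta\,\mathbf Ee^u).$$
So $\operatorname{Ent}e^u\le\lambda^2\eta\,\mathbf Ee^u$. This says that $\lambda^{-1}\log\mathbf Ee^{\pm\lambda V}$ has derivative at most $\eta$. Integrate over $(0,1]$.

For (b), convexity of $q$ gives $\sum_i(q(x)-q(x^i))_+^2\le16\|A\|_2^2\,q(x)$. Hence $\Lambda(\lambda)=\log\mathbf Ee^{\lambda q}$ satisfies $(\Lambda/\lambda)'\le16\rho\|A\|_2^2\Lambda'$. Integrating gives $\Lambda\le\lambda\mathbf Eq/(1-16\rho\|A\|_2^2\lambda)$. ∎

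For a fully supported probability measure $\nu$, write $D(\nu)$ and $\Phi(\nu)$ for the functionals of $\mu$ evaluated at $d\nu/d\mu$. Write $D'(\nu)$ and $I'(\nu)$ for the functionals of $\mu'$ evaluated at $d\nu/d\mu'$.

**Lemma 11.** *We have $D(\nu)\le2D'(\nu)+\mathbf E_\nu q$ and $\Phi(\nu)\le C\,I'(\nu)+C\log B\cdot\mathbf E_\nu q$.*

*Proof.* Fix a site $i$ and the other spins. The local fields of $\mu$ and $\mu'$ are $\theta$ and $\theta'=\theta+\partial_iV$. By Pinsker's inequality,
$$\begin{aligned}\mathrm{KL}(m\|\tanh\theta)&=\mathrm{KL}(m\|\tanh\theta')+(m-\tanh\theta')(\theta'-\theta)+\mathrm{KL}(\tanh\theta'\|\tanh\theta)\\&\le2\,\mathrm{KL}(m\|\tanh\theta')+(\theta'-\theta)^2.\end{aligned}$$
This proves the first bound. For the second, by (6) it remains to control
$$\sum_\pm p_\pm\mathbf 1\{r_\pm<e^{-3}\}\min\{\log(1/r_\pm),2\log B\}.$$
If $|\theta'-\theta|>1$, this is at most $2\log B\cdot(\theta'-\theta)^2$. Otherwise, let $p'_\pm,r'_\pm$ be defined from $\theta'$. Then $p_\pm/p'_\pm=r'_\pm/r_\pm\in[e^{-2},e^2]$. Each nonzero term has $r'_\pm<1/e$, so it is at most $Cp'_\pm(r'_\pm-1)\log r'_\pm$. Finally, $I'_i(\nu)=\mathbf E_\nu\sum_\pm p'_\pm(r'_\pm-1)\log r'_\pm$. ∎

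**Theorem 12.** *There is an absolute constant $C_0$ such that the following hold whenever $\log\mathbf E_\mu e^{8Kq}\le1/120$.*

1. *If $K\ge\kappa(\mu)$, then $\kappa(\mu')\le C\kappa(\mu)$.*
2. *If $K\ge C_0\rho\log B$, then $\rho(\mu')\le C\rho$.*

*Proof.* Let $\eta=\log\mathbf E_\mu e^{8Kq}$. Lemma 11 gives
$$\mathrm{KL}(\nu\|\mu)\le\mathcal F(\nu)+K\,\mathbf E_\nu q.$$
In case 1 this holds with $\mathcal F=2\kappa(\mu)D'$, by ATE. In case 2 it holds with $\mathcal F=C\rho I'$, by Theorem 8. By (3), the last term is at most $(\mathrm{KL}(\nu\|\mu)+\eta)/8$. Hence $\mathrm{KL}(\nu\|\mu)\le\frac87\mathcal F(\nu)+\eta/7$.

In both cases $K\ge\rho(\mu)$, so Lemma 10(a) gives $\mathbf E_\mu[\mu/\mu']=\mathbf Ee^V\,\mathbf Ee^{-V}\le e^{2\eta}$. Using (3) again,
$$\mathrm{KL}(\nu\|\mu')=\mathrm{KL}(\nu\|\mu)+\mathbf E_\nu\log\frac\mu{\mu'}\le2\,\mathrm{KL}(\nu\|\mu)+2\eta\le3\mathcal F(\nu)+\frac1{40}.$$
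By homogeneity this is the hypothesis of Lemma 9 for $\mu'$, and that lemma completes the proof. ∎

*Proof of Theorem 1.* Here $\nabla V=Ax+g$. Let $d=\operatorname{dist}(\mu,\mu')$. Then $\|A\|_2\le d$, and the Poincaré inequality gives $\mathbf Eq\le2\rho d^2$.

Take $K=C_0\rho\log B$, enlarging $C_0$ so that $K\ge\kappa(\mu)$ by Theorem 3. If $d\le c/(\rho\sqrt{\log B})$ with $c$ small, Lemma 10(b) applies with $\lambda=8K$ and gives
$$\log\mathbf Ee^{8Kq}\le32K\rho d^2\le1/120.$$
So both parts of Theorem 12 apply. Lemma 10 also gives $\mathrm{KL}(\mu\|\mu')=\log\mathbf Ee^{V-\mathbf EV}\le32\rho^2d^2$. Pinsker's inequality yields the TV bound. ∎

## 9 Optimality of the Logarithms (Proof of Theorem 4)

We build a model with one configuration of log-probability $-\Theta(s\log s)$ that has about $2s$ level exits. Each exit contributes only $O(1)$ to $D$. It contributes order $\log s$ to $I$, because the chain leaves the next state quickly.

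### 9.1 The Model

Take $s=\lfloor(L/2)^{1/3}\rfloor$, $\beta=4\log s$, $M=\lceil\log s\rceil$ and $N=sM$. We use $\{0,1\}$-valued variables $z=(x,y)\in\{0,1\}^s\times\{0,1\}^s$ and $u\in\{0,1\}^{s\times M}$, and write $|\cdot|$ for Hamming weight. With $r=s-|x|$ and $Y=|y|$, define
$$W(z)=1+\frac{(s+1)(Y-1)(Y-2)}2+Y(r+1)-2y_1,$$
$$\mu(z,u)\propto\exp\Big(-\beta W(z)-\beta\sum_{k,j}(1-x_k)u_{kj}\Big).$$
The exponent is quadratic, so in $\pm1$ variables this is an Ising model. For large $s$, its absolute row sums are at most $\beta s^2\le L/2$.

The function $W$ is integer-valued, satisfies $W\ge r$, and vanishes only at $o=(\mathbf 1,e_1)$. Let $z_0=(0,0)$. For each $z\notin\{o,z_0\}$, call the following single flips its *descents*.

| Case | Descents | Drop in $W$ for each |
|---|---|---|
| $Y=0$, $x\ne0$ | switch on any $y_j$ | at least $1$ |
| $Y=1$, $r\ge1$ | switch on any $x_k$ that is off | $1$ |
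| $Y=1$, $r=0$, $y_1=0$ | switch on $y_1$ | $1$ |
| $Y\ge2$ | switch off any $y_j$ with $j\ne1$ that is on | $(s+1)(Y-2)+r+1$ |

The four cases have $s$, $r$, $1$ and at least $Y-1$ descents, respectively. In each case the drops sum to at least $W(z)/3$. From $z_0$, switching on any $x_k$ leaves $W=s+2$ unchanged. Call these $s$ flips *level moves*.

Switching on $y_1$ lowers $W$ at $z_0$. So every $z\ne o$ has a lower neighbor, and $Z=\sum_ze^{-\beta W(z)}$ satisfies $Z\le1+2se^{-\beta}Z$. The marginal of $z$ satisfies
$$\frac{\mu(z)}{\mu(o)}=e^{-\beta W(z)}\Big(\frac{1+e^{-\beta}}2\Big)^{Mr}.$$
Therefore
$$\mu(o)\ge1-2s^{-3},\qquad\mu(z)\ge\mu(o)e^{-2\beta W(z)}.\tag{15}$$

### 9.2 Verifying MLSI

Let $\nu=f\mu$ be a probability measure, and let $z\to z'$ be a descent or a level move, with drop $g$. No such move increases the penalty on $u$, so $\mu(z',u)\ge e^{\beta g}\mu(z,u)$. The edge weight therefore lies between $\mu(z,u)/2$ and $e^{-\beta g}\mu(z',u)$.

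For $t\ge0$ we have $(a-b)\log(a/b)\ge\operatorname{kl}(a,b)\ge ta-e^tb$. Summing over $u$, the move contributes to $I(f)$ at least
$$\tfrac t2\,\nu(z)-e^{t-\beta g}\,\nu(z').$$
Take $t=\beta g/2$ for descents and $t=\log s$ for level moves. Distinct moves use distinct edges, and each $z'$ has $2s$ neighbors. Hence, for large $s$,
$$I(f)\ge\frac\beta{12}\sum_{z\ne z_0}\nu(z)W(z)-\frac2s+\frac{\beta s}8\nu(z_0)-s\sum_k\nu(e_k,0)\ \ge\ \frac\beta{24}\mathbf E_\nu W-\frac2s.$$
The last step uses $W(e_k,0)=W(z_0)=s+2$.

Given $z$, the variables $u_{kj}$ are independent under $\mu$. By tensorization, the expected conditional entropy of $f$ given $z$ is at most $D(f)\le I(f)$. The chain rule and (15) now give
$$\operatorname{Ent}f\le I(f)+\mathbf E_\nu\log\frac1{\mu(z)}\le49\,I(f)+O(1/s).$$
By Lemma 9, $\rho(\mu)\le C$.

### 9.3 The Perturbation

Given $d\in[0,1]$, let $R=d\sqrt M/2$ and $\mu'\propto e^V\mu$, where
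$$V=\frac RN\,(|x|+Y-s-1)(2|u|-N).$$
In $\pm1$ variables, $V$ couples each of the $2s$ spins of $z$ to each of the $N$ spins of $u$ with strength $R/(2N)$. So $\|A\|_F^2=R^2/M=d^2/4$.

Given $z=o$, the vector $u$ is uniform under $\mu$, and $\nabla V$ has mean zero. Also $\|\nabla V\|_2\le R\sqrt s$ everywhere. By (15), $\|\mathbf E_\mu\nabla V\|_2\le d/2$. Thus $\operatorname{dist}(\mu,\mu')\le d$ and $L(\mu')\le L$.

Test ATE for $\mu'$ on the indicator of $\xi=(z_0,0)$, which is allowed by continuity. This gives
$$\kappa(\mu')\ge\frac{\log(1/\mu'(\xi))}{\sum_i\log(1+\mu'(\xi^i)/\mu'(\xi))}.$$
Comparing $\xi$ with $(o,0)$ shows that the numerator is at least $\beta(s+2)-R(s+1)\ge\beta s/2$.

In the denominator, the ratio is $e^{2\beta-R}$ for $y_1$ and $e^{-R}$ for every other spin of $z$. It is at most $e^{-\beta}$ for each spin of $u$. Since $R=O(\sqrt{\log s})$, the denominator is at most $3se^{-R}$. Hence
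$$\kappa(\mu')\ge\beta e^R/6.$$
Taking $d=0$ proves part 1. For general $d$, Theorem 3 gives $\rho(\mu')\ge c\,\kappa(\mu')/\log L\ge ce^R$, which proves part 2. ∎

## 10 Application to Pseudo-Likelihood (Proof of Corollary 2)

We first bound the Frobenius error. Up to a sub-polynomial factor, this bound is Theorem 1 of [DKY25]. We remove that factor with Mendelson's small-ball method [Men15]. In this section, the positive constants $\gamma,p,R,c_1,K$ depend only on $\rho$ and $L$.

As in [DKY25], we bound variances from below by the Hubbard–Stratonovich transform. Let $\Lambda=J^*+(L+1)\mathrm{Id}$ and $Z=\Lambda X+\Lambda^{1/2}G$, where $G$ is an independent standard Gaussian vector. Given $Z$, the spins are independent with fields $Z_j$. Since $\mathbf EX=0$, we have $\mathbf EZ_j^2\le2\rho(2L+1)^2+L+1$. So for every unit vector $a$,
$$\mathbf E(a^\top X)^2\ge\sum_ja_j^2\,\mathbf E\operatorname{sech}^2Z_j\ge2\gamma^2.$$
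Lemma 10(a) gives $\mathbf E(a^\top X)^4\le C\rho^2$, and the Poincaré inequality gives $\mathbf E(J_i^*X)^2\le2\rho L^2$. By the Paley–Zygmund and Chebyshev inequalities, there are $p,R$ such that
$$\Pr\big[|a^\top X|\ge\gamma,\ |J^*_iX|\le R\big]\ge2p\qquad\text{for all }i\text{ and all unit }a.$$
For each $i$, these events form a class of VC dimension $O(n)$. With the stated number of samples and probability at least $1-\delta/2$, all of them have empirical frequency at least $p$.

The MPLE minimizes the convex function
$$\phi(J)=\frac1l\sum_{k=1}^l\sum_{i=1}^n\big(\log\cosh(J_iX^{(k)})-X_i^{(k)}J_iX^{(k)}\big).$$
Let $Q$ be the empirical mean of the zero-diagonal matrices with entries $(\tanh(J_i^*X)-X_i)X_j$. These matrices have mean zero and Frobenius norm at most $2n$. By McDiarmid's inequality, $\|Q\|_F\le Cn\sqrt{\log(2/\delta)/l}$ with probability at least $1-\delta/2$.

Let $\|A\|_F\le1$, and expand each term of $\phi(J^*+A)$ to first order around $J^*$. Every remainder is nonnegative. If $|A_iX^{(k)}|\ge\gamma\|A_i\|_2$ and $|J_i^*X^{(k)}|\le R$, convexity shows that the remainder is at least $\frac12\gamma^2\operatorname{sech}^2(R+\gamma)\|A_i\|_2^2$. Hence
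$$\phi(J^*+A)-\phi(J^*)\ge c_1\|A\|_F^2-\|Q\|_F\|A\|_F.$$
By convexity of $\phi$ and of the optimizing set, $\|\hat J-J^*\|_F\le\|Q\|_F/c_1$ as soon as the right side is less than $1$. For large $K$ it is at most
$$\min\Big\{\frac{\epsilon}{4\rho},\ \frac{c}{\rho\sqrt{\log B}}\Big\}.$$
Theorem 1 then gives the TV and MLSI claims.

By Theorems 1 and 3, the ATE constant $\hat\kappa$ of $\Pr_{\hat J}$ is at most $C\rho\log B$. For this measure, convexity of entropy shows that one step of Glauber dynamics satisfies
$$\operatorname{Ent}\Big(\frac1n\sum_i\mathbf E_if\Big)\le\operatorname{Ent}f-\frac{D(f)}n\le\Big(1-\frac1{n\hat\kappa}\Big)\operatorname{Ent}f.$$
From any starting point, the initial divergence is at most $n(\log2+\|\hat J\|_2)\le nB$. Pinsker's inequality gives the mixing bound. ∎
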